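\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title{A Short Proof That Optimal Coarse Correlated Equilibria Are Tractable\\
in Two-Player Perfect-Recall Games without Chance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the computation of optimal normal-form coarse correlated equilibria in two-player extensive-form games with perfect recall and no chance moves.
Celli, Coniglio, and Gatti proved that the problem can be solved in polynomial time.
We give a short, self-contained proof of their theorem.
We show that a distribution over the leaves and two realization plans come from one correlated strategy exactly when every sequence is recommended at least as often as it is carried out.
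This yields a linear program with linearly many variables and constraints.
A greedy procedure turns its solution into an exact optimal equilibrium whose support is linear in the size of the game tree.
\end{abstract}

\section{Introduction}

Computing equilibria of sequential interactions is a basic task in Artificial Intelligence.
When a trusted mediator can advise the players, the natural solution concepts are the correlated equilibrium \citep{aumann} and its coarse variant \citep{moulin}, in which each player decides whether to obey before seeing the advice.
Applied to the normal form of a sequential game, the latter gives the \emph{Normal-Form Coarse Correlated Equilibrium} (NFCCE).
The normal form can be exponentially larger than the game tree, so the Linear Program (LP) given by the definition is too large to be solved directly.

Nevertheless, \citet{ccg} prove that an NFCCE maximizing the social welfare can be found in polynomial time in two-player perfect-recall games without chance moves.
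They write an LP with exponentially many variables, take its dual, and apply the ellipsoid method.
Their separation oracle solves two constrained best-response problems for every leaf.

\citet{fbs} obtain the same result from an LP of polynomial size.
The difficult step of that proof is a theorem of \citet{vsf}, which describes correlated strategies with one variable per \emph{relevant pair} of sequences and rests on an analysis of how the information sets of the two players interlock.
Building on \citet{flfs}, \citet{fs} reprove this description and extend it to games with public chance moves.
They establish a structural property of the information sets, derive from it a recursive decomposition of a polytope, and deduce that the vertices of the polytope are integral.
For more general games, \citet{zfcs} construct a \emph{correlation DAG}, whose size depends exponentially on a parameter of the information structure.

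\subsection{Original Contributions}

We prove the theorem of \citet{ccg} without a separation oracle, without variables for pairs of sequences, and without ever comparing the information sets of one player with those of the other.

We record a correlated strategy by its distribution over the leaves and its two marginal realization plans.
These satisfy an obvious inequality: a sequence of moves is carried out only if it has been recommended.
Our one substantial step (Lemma~\ref{lem:peel}) shows that this inequality is also sufficient.
The proof picks a leaf, sends both players to it, lets each of them take an action of largest slack everywhere else, and subtracts the resulting pair of plans.
The only results we use without proof are the existence of Nash equilibria and the polynomial-time solvability of explicitly given LPs.

The resulting LP has linearly many variables and constraints, whereas the number of relevant pairs can be quadratic.\footnote{Let Player~1 choose among $m$ actions, exactly one of which is followed by a choice of Player~2 among $m$ actions. The tree has $2m+1$ nodes, and all $(m+1)^2$ pairs of sequences are relevant.}

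Several ingredients are borrowed.
Our incentive constraints are the sequence-form best-response constraints of \citet{vs}, which \citet{ccg} already apply to the marginals.
The idea that fixing a leaf decouples the two players comes from their separation oracle.
That leaf probabilities and marginals are all that matters for an NFCCE can be read in \citet[Proposition~1]{fbs} and \citet{zfcs}.
Repeated subtraction of a pure solution is the classical way of decomposing flows and doubly stochastic matrices, and \citet{cmbg} use it to convert the strategy of a single player to the normal form.
To our knowledge, the characterization in Lemma~\ref{lem:peel} and the LP it gives are new.

\section{Preliminaries}

\subsection{Game Representations}

Throughout, $\Gamma$ is a finite extensive-form game with players $N=\{1,2\}$, perfect recall, and no chance moves.
The opponent of $i$ is $-i$.
The set of leaves is $L$, and $U_i:L\to\mathbb{Q}$ is the utility function of player $i$.
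Her information sets form the set $H_i$, and $\rho(h)$ is the set of actions available at $h\in H_i$.
Actions at different information sets are regarded as different.

The \emph{sequence} of player $i$ at a node lists her actions on the path from the root to that node.
We write $q_i^\ell$ for her sequence at leaf $\ell$ and $q_\emptyset$ for the empty sequence.
Perfect recall means that she has the same sequence $q_h$ at all the nodes of $h\in H_i$.
Her set of sequences is
\[
Q_i=\{q_\emptyset\}\cup\{q_ha: h\in H_i,\ a\in\rho(h)\}.
\]
We write $q\preceq q'$ when $q$ is a prefix of $q'$, equality included.
By perfect recall, the path to $\ell$ meets each $h\in H_i$ at most once, and it meets $h$ and takes action $a$ there if and only if $q_ha\preceq q_i^\ell$.

A \emph{plan} $p_i\in P_i$ selects an action $p_i(h)$ at every $h\in H_i$.
For $q\in Q_i$, let $r_{p_i}(q)=1$ if $p_i$ selects all the actions of $q$, and $r_{p_i}(q)=0$ otherwise.
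Since there are no chance moves, a pair $p=(p_1,p_2)\in P=P_1\times P_2$ leads to a single leaf $\ell(p)$.
It is the only leaf $\ell$ with $r_{p_1}(q_1^\ell)\,r_{p_2}(q_2^\ell)=1$.

\subsection{Correlation in Extensive-Form Games}

A \emph{correlated strategy} is a probability distribution $\sigma$ over $P$.

\begin{definition}\label{def:nfcce}
A correlated strategy $\sigma$ is an NFCCE if, for all $i\in N$ and $p_i'\in P_i$,
\[
\sum_{p\in P}\sigma(p)\,U_i(\ell(p))\ \ge\ \sum_{p\in P}\sigma(p)\,U_i(\ell(p_i',p_{-i})).
\]
\end{definition}

Merging equivalent plans changes neither side, so it makes no difference whether one works with the normal form or with the reduced normal form.
An NFCCE always exists, because every finite game has a mixed Nash equilibrium \citep{nash}.

Given $c:L\to\mathbb{Q}$, an NFCCE is \emph{optimal} if it maximizes $\sum_p\sigma(p)\,c(\ell(p))$ among all NFCCEs.
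The social welfare is the case $c=U_1+U_2$, and other linear combinations of the utilities are covered in the same way.

\section{Complexity of an Optimal NFCCE}

We first write an LP in which every NFCCE appears as a feasible point.
We then show how to recover an NFCCE from any feasible point.

\subsection{Problem Formulation}

We work with triples $z=(\mu,r_1,r_2)\in\mathbb{R}^L\times\mathbb{R}^{Q_1}\times\mathbb{R}^{Q_2}$.
The triple of a pair of plans is $z_p=(e_{\ell(p)},r_{p_1},r_{p_2})$, where $e_\ell$ is the unit vector of leaf $\ell$.
The triple of a correlated strategy is $z_\sigma=\sum_p\sigma(p)\,z_p$.
In $z_\sigma$, the entry $\mu(\ell)$ is the probability that the game ends at $\ell$, and $r_i(q)$ is the probability that all the actions of $q$ are recommended.

For $q\in Q_i$, we name two linear functions of $z$:
\[
s_i(q)=r_i(q)-\sum_{\ell:\,q\preceq q_i^\ell}\mu(\ell),
\qquad\qquad
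g_i(q)=\sum_{\ell:\,q_i^\ell=q}U_i(\ell)\,r_{-i}(q_{-i}^\ell).
\]
We call $s_i(q)$ the \emph{slack} of $q$.
At $z_\sigma$, it is the probability that $q$ is recommended but not carried out.
The LP has variables $\mu,r_1,r_2$, and $v_i\in\mathbb{R}^{H_i}$.
It maximizes $\sum_\ell c(\ell)\,\mu(\ell)$ subject to the following constraints, for both $i\in N$:
\begin{align}
&\sum_{\ell\in L}\mu(\ell)=1, \label{eq:mass}\\
&r_i(q_h)=\sum_{a\in\rho(h)}r_i(q_ha) &&\forall h\in H_i, \label{eq:flow}\\
&\mu\ge0,\qquad s_i\ge0,\qquad s_i(q_\emptyset)=0, \label{eq:slack}\\
&v_i(h)\ge g_i(q_ha)+\sum_{h'\in H_i:\,q_{h'}=q_ha}v_i(h') &&\forall h\in H_i,\ a\in\rho(h), \label{eq:br}\\
&\sum_{\ell\in L}U_i(\ell)\,\mu(\ell)\ge g_i(q_\emptyset)+\sum_{h'\in H_i:\,q_{h'}=q_\emptyset}v_i(h'). \label{eq:root}
\end{align}

\begin{lemma}\label{lem:lp}
A correlated strategy $\sigma$ is an NFCCE if and only if $z_\sigma$ satisfies \eqref{eq:mass}--\eqref{eq:root} for some $v_1,v_2$.
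\end{lemma}

\begin{proof}
For $p\in P$, plan $p_i$ selects the actions of every prefix of $q_i^{\ell(p)}$.
Hence the slack $s_i$ at $z_p$ is the indicator vector of
\[
D_i(p)=\bigl\{q\in Q_i:\ r_{p_i}(q)=1,\ q\not\preceq q_i^{\ell(p)}\bigr\}.
\]
So $z_p$ satisfies \eqref{eq:slack}.
It also satisfies \eqref{eq:mass} and \eqref{eq:flow}, since a plan selects exactly one action at each information set.
By convexity, every $z_\sigma$ satisfies \eqref{eq:mass}--\eqref{eq:slack}.

The rest is the usual backward induction.
The left-hand side of \eqref{eq:root} is the utility of obeying, while deviating to $p_i'$ gives
\[
\sum_{\ell\in L}U_i(\ell)\,r_{p_i'}(q_i^\ell)\,r_{-i}(q_{-i}^\ell)=\sum_{q\in Q_i}r_{p_i'}(q)\,g_i(q).
\]
In order of decreasing length of $q_h$, define $v_i^*(h)$ as the maximum over $a$ of the right-hand side of \eqref{eq:br}, evaluated at $v_i^*$.
A plan makes separate choices below distinct information sets with the same sequence.
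By induction, therefore, $v_i^*(h)$ is the largest contribution that the sequences containing an action of $h$ can make to the last sum.
Likewise, the right-hand side of \eqref{eq:root} at $v_i^*$ is the utility of a best deviation.
The vector $v_i^*$ satisfies \eqref{eq:br}, and induction in the same order gives $v_i\ge v_i^*$ for every solution of \eqref{eq:br}.
Thus \eqref{eq:br}--\eqref{eq:root} can be satisfied exactly when player $i$ has no profitable deviation.
\end{proof}

\subsection{Efficient Algorithm}

It remains to show that every solution of \eqref{eq:mass}--\eqref{eq:slack} is the triple of a correlated strategy.
Algorithm~\ref{alg:peel} builds such a strategy.
In it, $\mu$ and $s_i$ always refer to the current value of $z$, and ties are broken arbitrarily.

\begin{algorithm}[ht]
\caption{\textsc{Decompose}$(z)$}\label{alg:peel}
\begin{algorithmic}[1]
\State $\sigma\gets0$
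\While{some leaf $\ell$ has $\mu(\ell)>0$}
  \For{$i\in N$ and $h\in H_i$}
    \If{the path to $\ell$ meets $h$}
      \State $p_i(h)\gets$ the action of that path at $h$
    \Else
      \State $p_i(h)\gets$ an action $a\in\rho(h)$ maximizing $s_i(q_ha)$
    \EndIf
  \EndFor
  \State $\lambda\gets\min\bigl(\{\mu(\ell)\}\cup\{s_i(q): i\in N,\ q\in D_i(p)\}\bigr)$
  \State $\sigma(p)\gets\sigma(p)+\lambda$;\quad $z\gets z-\lambda z_p$
\EndWhile
\State \Return $\sigma$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:peel}
If $z$ satisfies \eqref{eq:mass}--\eqref{eq:slack}, Algorithm~\ref{alg:peel} stops after at most $|L|+|Q_1|+|Q_2|$ iterations and returns a correlated strategy $\sigma$ with $z_\sigma=z$.
For rational $z$, it runs in polynomial time.
\end{lemma}

\begin{proof}
Consider an iteration at whose start \eqref{eq:flow} and \eqref{eq:slack} hold.
Both plans follow the path to $\ell$, so $\ell(p)=\ell$.

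We show that $s_i(q)>0$ for every $q\in D_i(p)$, by induction on the length of $q$.
As $q$ is nonempty, we can write $q=q_ha$ with $a=p_i(h)$.
The path to $\ell$ misses $h$, since otherwise $q\preceq q_i^\ell$.
Let $M$ be the set of leaves $\ell'$ with $q_h\preceq q_i^{\ell'}$ whose path misses $h$.
Every other leaf $\ell'$ with $q_h\preceq q_i^{\ell'}$ has $q_hb\preceq q_i^{\ell'}$ for exactly one $b\in\rho(h)$.
Hence \eqref{eq:flow} gives
\begin{equation}\label{eq:key}
\sum_{b\in\rho(h)}s_i(q_hb)=s_i(q_h)+\sum_{\ell'\in M}\mu(\ell').
\end{equation}
Both terms on the right are nonnegative.
If $q_h\preceq q_i^\ell$, then $\ell\in M$ and the second term is positive.
Otherwise $q_h\in D_i(p)$, and the first term is positive by induction.
So some action at $h$ has positive slack.
Since $a$ has the largest slack, $s_i(q)>0$.

It follows that $\lambda>0$.
By linearity, subtracting $\lambda z_p$ preserves \eqref{eq:flow}.
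It lowers $\mu(\ell)$ and the slacks $s_i(q)$ with $q\in D_i(p)$ by $\lambda$, and leaves the other entries of $\mu,s_1,s_2$ unchanged.
By the choice of $\lambda$, \eqref{eq:slack} still holds, and a positive entry of $\mu,s_1,s_2$ becomes zero.
No entry ever increases, which gives the bound on the number of iterations.

At termination $\mu=0$.
Then \eqref{eq:slack} gives $r_i\ge0$ and $r_i(q_\emptyset)=0$, and \eqref{eq:flow} forces $r_i=0$.
The input is therefore equal to $\sum_p\sigma(p)\,z_p$.
Summing its leaf coordinates and using \eqref{eq:mass}, we get $\sum_p\sigma(p)=1$.

Finally, we store only the nonzero entries of $\sigma$, so an iteration takes polynomially many additions, subtractions, and comparisons.
If $d$ is a common denominator of the input, all the entries of $z,s_1,s_2,\sigma$ remain multiples of $1/d$ in $[0,1]$.
\end{proof}

The theorem of \citet{ccg} follows, with explicit size bounds.

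\begin{theorem}\label{th:main}
Let $\Gamma$ be a two-player extensive-form game with perfect recall, rational utilities, and no chance moves, and let $c:L\to\mathbb{Q}$.
An NFCCE that is optimal for $c$, and in particular one maximizing the social welfare, can be computed exactly in time polynomial in the encoding length of $\Gamma$ and $c$.
The computation solves one LP whose numbers of variables and constraints are linear in the number of nodes of the game tree.
It returns a list of at most $|L|+|Q_1|+|Q_2|$ pairs of plans, together with their probabilities.
\end{theorem}

\begin{proof}
The LP has $O(|L|+|Q_1|+|Q_2|)$ variables and constraints, and none of $|L|,|Q_1|,|Q_2|$ exceeds the number of nodes.
By Lemma~\ref{lem:lp}, every NFCCE gives a feasible point with the same objective value.
In particular the LP is feasible, and its objective is bounded because $\mu$ is a probability distribution.
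A rational optimal solution $(z,v_1,v_2)$ can thus be found in polynomial time \citep{khachiyan,karmarkar}.
Lemma~\ref{lem:peel} produces a correlated strategy $\sigma$ with $z_\sigma=z$ and support of the stated size.
By Lemma~\ref{lem:lp}, $\sigma$ is an NFCCE.
Its value is the optimum of the LP, so it is optimal.
\end{proof}

\section{Discussion}

We have reduced the tractability of optimal NFCCEs in two-player perfect-recall games without chance to identity~\eqref{eq:key}, which concerns a single information set of a single player.

The proof separates the roles of the two restrictions on the game.
The absence of chance makes each profile of plans lead to one leaf.
With perfect recall, this is all that Lemma~\ref{lem:peel} needs, and its proof works unchanged for any number of players.
The restriction to two players enters only in Lemma~\ref{lem:lp}, where a deviating player faces one marginal rather than the joint distribution of several opponents.
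Dropping either restriction makes the problem \textsf{NP}-hard in general \citep{vsf,ccg}.

The longer arguments of \citet{vsf} and \citet{fs} also cover equilibria in which players may deviate during the game, and the latter covers public chance moves.
Our proof does not address these settings.
It would be interesting to know whether slack inequalities can simplify them too, and to compare our LP experimentally with that of \citet{fbs}.

\end{document}
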